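\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\begin{document}

\title{Worst-Case Transients in Cascaded Gradient Methods: \\ The Exact Minimax Law from a Single Step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A convergent leader--follower iteration can magnify its initial error many times before the error decays. Ariq and Wiest determined the worst case: among block-triangular iterations whose diagonal blocks have norm at most $\gamma$ and whose coupling has norm at most $c$, the $2\times2$ matrix $K=\left[\begin{smallmatrix}\gamma&0\\c&\gamma\end{smallmatrix}\right]$ amplifies most at every horizon. We give a simpler proof of this theorem, including its exact constant, by the classical comparison method. The pair of leader and follower norms is at most multiplied by $K$ in one step, hence by $K^t$ in $t$ steps, and $K$ is itself an admissible iteration. The proof needs no formula for the powers of a block matrix, no norm inequality for block matrices, and no monotonicity of singular values. It applies unchanged to time-varying and nonlinear updates and to two-way feedback.
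\end{abstract}

\section{Introduction}

In bilevel optimization and two-time-scale learning, a follower variable $y$ adapts to a leader variable $x$ that is still moving. When the objectives are quadratic and the leader ignores the follower, the joint error $e_t=(x_t,y_t)$ evolves by
\begin{equation}
e_{t+1}=Je_t,\qquad J=\begin{bmatrix}A&0\\C&D\end{bmatrix}.
\label{eq:cascade}
\end{equation}
Contraction of $A$ and $D$ forces $e_t\to0$, yet the coupling $C$ can make $\norm{J^t}_2$ large along the way.

The main theorem of \citet[Theorem~2]{ariq2026} gives the largest possible value of $\norm{J^t}_2$ under norm bounds on the three blocks, and shows that scalar blocks attain it. Their proof computes $J^t$, estimates its blocks separately, and reassembles the estimates into a bound on the whole matrix. We show that none of these stages is needed, because the scalar instance already dominates every other instance step by step.

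\paragraph{Contributions.}
\begin{enumerate}
\item We prove the minimax law at full strength by iterating one triangle inequality (Theorem~\ref{thm:minimax}). The proof uses no lemma and no cited result.
\item We observe that the same argument gives the sharp constant for nonlinear, time-varying and two-way coupled iterations with blockwise bounds (Proposition~\ref{prop:general}).
\end{enumerate}

\paragraph{Scope.}
The theorem is due to Ariq and Wiest, and the comparison method is classical; our contribution is the short derivation of the former by the latter. We do not revisit their results on noise, follower sensitivity or Newton tracking.

\subsection{Related work}

\paragraph{Transient growth.}
\citet{trefethen2005} give the general theory of transients of non-normal matrices, and \citet{mohammadi2023} analyse those caused by momentum. For the exact law of cascades, the only earlier proof we know is that of \citet{ariq2026}, which Section~\ref{sec:relation} compares with ours.

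\paragraph{Vector-valued norms.}
Measuring a vector by the list of norms of its parts goes back to Kantorovich; see \citet{deutsch1971}. The corresponding matrix of block norms is studied by \citet{ostrowski1961} and \citet{hou1995}, and the block domination lemma in the original proof is an inequality of this kind. We use only the notion for vectors.

\paragraph{Comparison systems.}
Bounding an interconnected system by a small order-preserving one is the method of vector Lyapunov functions \citep{bellman1962}, developed in discrete time by, among others, \citet{haddad2004}. In optimization, \citet{qu2018} bound three error norms by a nonnegative $3\times3$ recursion and obtain a convergence rate from its spectral radius. Our induction is the same device. Here it yields an equality, because the comparison system belongs to the class being bounded.

\paragraph{Organization.}
Section~\ref{sec:cascades} fixes the setting, Section~\ref{sec:minimax} presents the law and the argument, and Section~\ref{sec:general} drops linearity and triangularity. Complete proofs are in Appendix~\ref{app:proofs}.

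\section{Cascades and Their Scalar Model}
\label{sec:cascades}

We use the matrix class of \citet{ariq2026} without change.

\paragraph{Notation.}
We write $\norm{\cdot}_2$ for Euclidean length and for the spectral norm. Inequalities between vectors are entrywise, and $0^0=1$. To a state $e=(x,y)$ we attach the nonnegative planar vector
\begin{equation}
v(e)=\begin{bmatrix}\norm{x}_2\\ \norm{y}_2\end{bmatrix},
\qquad\text{so that}\qquad \norm{v(e)}_2=\norm{e}_2.
\label{eq:v}
\end{equation}
Fix $0\le\gamma<1$ and $c\ge0$.

\begin{assumption}[Block bounds]
\label{ass:blocks}
The blocks in \eqref{eq:cascade} obey $A=A^\top$, $D=D^\top$, $\norm{A}_2\le\gamma$, $\norm{D}_2\le\gamma$ and $\norm{C}_2\le c$.
\end{assumption}

\begin{definition}[Admissible cascades]
\label{def:class}
The class $\Jcal(\gamma,c)$ consists of the real matrices $J$ in \eqref{eq:cascade}, with blocks of any size, for which Assumption~\ref{ass:blocks} holds. Its \emph{scalar model} is the member $K=\begin{bmatrix}\gamma&0\\c&\gamma\end{bmatrix}$.
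\end{definition}

The worst case is expressed through the function
\begin{equation}
\Phi(a,b)=\frac{b+\sqrt{b^2+4a^2}}{2},\qquad a,b\ge0.
\label{eq:Phi}
\end{equation}

\section{The Minimax Law from a Single Step}
\label{sec:minimax}

We compare each trajectory of a cascade with one trajectory of the scalar model.

\begin{theorem}[Exact minimax law; \citealp{ariq2026}]
\label{thm:minimax}
At each horizon $t\ge1$, the scalar model maximizes $\norm{J^t}_2$ over $\Jcal(\gamma,c)$, and
\begin{equation}
\max_{J\in\Jcal(\gamma,c)}\norm{J^t}_2=\norm{K^t}_2=\Phi\!\left(\gamma^t,\,ct\gamma^{t-1}\right).
\label{eq:minimax}
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
The triangle inequality gives $v(Je)\le Kv(e)$. Since $K$ has nonnegative entries, this iterates to $v(J^te)\le K^tv(e)$, and taking lengths gives $\norm{J^t}_2\le\norm{K^t}_2$. Exchanging the rows of $K^t$ makes it symmetric, with largest eigenvalue $\Phi(\gamma^t,ct\gamma^{t-1})$ (complete proof in Appendix~\ref{app:proofs}).
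\end{proof}

The argument shows why one matrix is worst at all horizons and in all dimensions. Started from $v(e_0)$, the scalar model has the same initial error norm as the cascade, and its leader and follower errors are at least as large at every later time.

\subsection{Relation to the original proof}
\label{sec:relation}

\citet[Appendix~A]{ariq2026} obtain the upper bound from four ingredients:
\begin{enumerate}
\item the block formula for $J^t$, with off-diagonal block $\sum_{k=0}^{t-1}D^{t-1-k}CA^k$;
\item estimates for $A^t$, $D^t$ and each term of that sum;
\item a lemma bounding the norm of a block matrix by the norm of its matrix of block norms;
\item entrywise monotonicity of the largest singular value of a nonnegative matrix, derived from a variational formula over nonnegative unit vectors.
\end{enumerate}
Sharpness then follows by computing $K^t$ and finding that its entries equal the estimates.

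Our proof keeps only the triangle inequality with which the proof of their lemma begins. We apply it to $J$ instead of $J^t$, and we leave it as an inequality between vectors until the last line. The second point is essential: passing to operator norms after one step would give $\norm{J^t}_2\le\norm{K}_2^t$, which diverges when $c>1-\gamma^2$. The vector inequality can be iterated without this loss, and that induction replaces all four ingredients. Sharpness needs no calculation, since the bound is $\norm{K^t}_2$ and $K$ is in the class.

The closed form is also obtained more directly. The original proof finds the top eigenvalue of a Gram matrix and recognizes it as a perfect square. We use the standard fact that reversing the rows of a Toeplitz matrix makes it symmetric, after which \eqref{eq:Phi} is the quadratic formula.

\section{Nonlinear Updates and Two-Way Feedback}
\label{sec:general}

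Since the argument never expands $J^t$, it does not need a fixed matrix $J$ at all. The following statement is a by-product and plays no part in the proof of Theorem~\ref{thm:minimax}.

\begin{proposition}[Sharp bound for dominated iterations]
\label{prop:general}
Let $L$ be a $2\times2$ matrix with nonnegative entries, and let the states $e_t=(x_t,y_t)$ satisfy $v(e_{t+1})\le Lv(e_t)$ for all $t\ge0$. Then
\begin{equation}
\norm{e_t}_2\le\norm{L^t}_2\norm{e_0}_2,
\label{eq:general}
\end{equation}
and for each $t$ equality holds for some such sequence with $e_0\ne0$.
\end{proposition}

The hypothesis covers every iteration $e_{t+1}=F_t(e_t)$ in which $F_t(0)=0$ and block $i$ of $F_t$ is $L_{ij}$-Lipschitz in block $j$ of its argument. With $L=K$, we see that nonlinearity and time variation do not increase the value \eqref{eq:minimax}. If the zero block in \eqref{eq:cascade} is replaced by an arbitrary feedback block of norm at most $d$, the exact worst case becomes $\norm{L^t}_2$ with $L=\left[\begin{smallmatrix}\gamma&d\\c&\gamma\end{smallmatrix}\right]$.

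\section{Discussion}
\label{sec:discussion}

The minimax law rests on two facts: the matrix of block bounds dominates each step, and that matrix is itself admissible. Symmetry of the diagonal blocks and the condition $\gamma<1$ are never used, and triangularity matters only for the explicit value of $\norm{K^t}_2$.

\citet{ariq2026} name nonlinear dynamics and two-way feedback as directions for further work. Proposition~\ref{prop:general} treats both when only blockwise bounds are known. It does not capture cancellation between blocks, such as that produced by the relation $C=(I-D)R$ for a quadratic follower with sensitivity $R$, because $v$ discards directions. Gap-independent bounds for such followers require a separate argument.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection*{Proof of Theorem~\ref{thm:minimax}}

The claim is that $K$ maximizes $\norm{J^t}_2$ over $\Jcal(\gamma,c)$, with value $\Phi(\gamma^t,ct\gamma^{t-1})$. For $J\in\Jcal(\gamma,c)$ and any $e=(x,y)$,
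\[
v(Je)=\begin{bmatrix}\norm{Ax}_2\\ \norm{Cx+Dy}_2\end{bmatrix}
\le\begin{bmatrix}\gamma\norm{x}_2\\ c\norm{x}_2+\gamma\norm{y}_2\end{bmatrix}=Kv(e).
\]
Multiplication by the nonnegative matrix $K$ preserves entrywise inequalities, so $0\le v(J^te)\le K^tv(e)$ by induction. Taking lengths and using \eqref{eq:v},
\[
\norm{J^te}_2\le\norm{K^tv(e)}_2\le\norm{K^t}_2\norm{e}_2.
\]
As $K\in\Jcal(\gamma,c)$, it is a maximizer.

For the value, $(K-\gamma I)^2=0$ gives $K^t=\left[\begin{smallmatrix}a&0\\b&a\end{smallmatrix}\right]$ with $a=\gamma^t$ and $b=ct\gamma^{t-1}$. Exchanging the rows preserves the norm and yields the symmetric matrix $\left[\begin{smallmatrix}b&a\\a&0\end{smallmatrix}\right]$, whose eigenvalues are $(b\pm\sqrt{b^2+4a^2})/2$. Since $b\ge0$, its norm is $\Phi(a,b)$. \qed

\subsection*{Proof of Proposition~\ref{prop:general}}

The claim is that \eqref{eq:general} holds and is attained. The induction above, with $L$ in place of $K$, gives $0\le v(e_t)\le L^tv(e_0)$, and taking lengths gives \eqref{eq:general}. The planar iteration $e_{s+1}=Le_s$ satisfies the hypothesis by the triangle inequality, and it gives equality at time $t$ when $e_0$ is a unit vector maximizing $\norm{L^te_0}_2$. \qed

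\end{document}
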